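# Phase Transitions in Overcomplete Binary Matrix Factorization and Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the $\pm1$-valued factors of a matrix from a subset of its entries, observed with or without noise. Existing guarantees require the rank to be smaller than the dimension. We show that recovery remains possible at ranks exceeding the dimension by a logarithmic factor, and we locate the exact threshold. For an *arbitrary* pattern of missing entries and Gaussian noise levels, we first prove that the posterior entropy of the factors is given to leading order by a maximization over subsets of items. For dense, well-connected patterns, we then establish a *phase transition*. Below an explicit rank, all but a vanishing fraction of the factor entries can be recovered and the matrix can be completed. Above it, every decoder errs on a constant fraction of the factor entries. The proofs rest on an inverse theorem for random signed sums of rows, which we derive from the polynomial Freiman–Ruzsa theorem.

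## 1 Introduction

Suppose that each item in a large collection, such as the users and products of a recommender system, has a hidden vector of binary features. For some pairs of items we see a noisy inner product of the two vectors, and for the other pairs we see nothing. The goal is to recover the features, and thereby predict the missing values. This task includes *binary matrix factorization* [1–3] and its *completion* variant, and is a discrete counterpart of the models studied in [4–7].

With real-valued features, completion is hopeless once the number of features reaches the matrix dimensions. Binary features behave differently, because a feature costs one bit while an inner product may carry logarithmically many. In this paper, we determine how many features can be learned, and how this number depends on which entries are observed and at what precision.

### 1.1 Problem setup

There are $d$ items and $n$ features. The matrix $X$ is uniform on $\{\pm1\}^{n\times d}$, with columns $x_1,\dots,x_d$. For each pair $e=\{a,c\}$ of distinct items, we observe
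$$Y_e=G_e+\sigma_eW_e,\qquad G_e=\langle x_a,x_c\rangle,$$
where the $W_e$ are independent standard Gaussians. The *profile* $(\sigma_e)$ is known and takes values in $[0,\infty]$. An entry is exact if $\sigma_e=0$ and missing if $\sigma_e=\infty$. A rectangular factorization $A^{\mathsf T}B$ corresponds to $X=[A\ B]$ with a bipartite observation pattern.

Permuting or negating rows of $X$ does not change the observations. We therefore use the loss
$$\operatorname{loss}(\hat X,X)=\frac1{nd}\min_\Pi d_{\rm H}(\hat X,\Pi X),$$
where $\Pi$ ranges over signed permutation matrices and $d_{\rm H}$ is the Hamming distance.

Throughout, $d\to\infty$ and $n=\Theta(d\log d)$, which is the scale of the transition. Logarithms have base two. Define
$$w_e=\max\Big\{0,\ \log\frac{\sqrt d}{\max\{\sigma_e,1\}}\Big\},\qquad w(S)=\sum_{e:\,e\cap S\ne\emptyset}w_e,\qquad n^*_\gamma=\min_{|S|\ge\gamma d}\frac{w(S)}{|S|},\tag{1}$$
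where $S\subseteq[d]$ and $\gamma>0$. Thus $w(S)$ is the number of bits available in the entries that touch $S$.

### 1.2 Contributions and comparisons to existing bounds

The closest earlier results fall into three groups.

- **Binary factorization.** Slawski, Hein and Lutsik [1] find binary components in the span of the data, which requires this span to be a proper subspace. Kueng and Tropp [2] ask when sign decompositions are unique. They give efficient algorithms under a condition that forces $n=O(\sqrt d)$, and leave general noisy factorization open. The sparse Boolean result of [3] also relies on linearly independent components.
- **Deterministic observation patterns.** For generic real factors of low rank, completability is linked to rigidity theory [4, 5]. These methods give no information at full rank.
- **Extensive rank.** For $n=\Theta(d)$, statistical physics calculations predict recovery transitions [6, 7]. In particular, Barbier et al. [7] give numerical and mean-field evidence for a phase in which sign factors can be estimated.

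We are not aware of a published recovery guarantee for rectangular or incomplete matrices whose inner dimension exceeds both outer dimensions. Our contributions are as follows.

1. We find $H(X\mid Y)$ to leading order for every profile.
2. For well-connected profiles, we prove that (1) gives the exact threshold for recovering the factors. Table 1 lists some special cases.
3. We show that comparing the total numbers of observed and unknown bits can give the wrong threshold. Applying the same comparison to every linear-sized subset of items gives the right one.

| Observations | Threshold on $n$ |
|---|---|
| $d_1\times d_2$ matrix, complete and noiseless | $\frac12\cdot\frac{d_1d_2}{d_1+d_2}\log d$ |
| $d_1\times d_2$ matrix, sampling rate $p$, noise level $d^\alpha$ | $p\big(\frac12-\alpha\big)\frac{d_1d_2}{d_1+d_2}\log d$ |
| $m\times m$ matrix, noiseless, half of the rows sampled at rate $p$ | $\min\big\{p,\frac{1+p}4\big\}\frac m2\log m$ |

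*Table 1: Thresholds for recovering the factors, up to factors of $1+o(1)$.*

Our converse uses the counting of typical outcomes, which goes back to Erdős and Rényi [8], together with the genie argument of Scarlett and Cevher [9]. Most of the work lies in achievability. Here no random design is available for a union bound, since each unknown column is measured only by other unknown columns. Our main external tools are the polynomial Freiman–Ruzsa theorem [10] and an anti-concentration method of Rao and Yehudayoff [11].

**Notation.** We write $\mathrm{neg}$ for a quantity that is $O((\log d)^{-A})$ for every fixed $A$. A subscript $J\subseteq[d]$ restricts a matrix, or a set of matrices, to the columns in $J$. For a set $\mathcal F$ of sign matrices, $V(\mathcal F)$ is the span of all rows of all differences $Z-Z'$ with $Z,Z'\in\mathcal F$, and $r(\mathcal F)=\dim V(\mathcal F)$. This subspace is *ternary*, meaning that it is spanned by vectors with entries in $\{0,\pm1\}$. A set $B$ of coordinates is a *basis* for a subspace $V$ if the projection $V\to\mathbb R^B$ is bijective.

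## 2 Main results

### 2.1 Posterior entropy for general profiles

**Theorem 1.** *(Posterior entropy)* Uniformly over all profiles,
$$H(X\mid Y)=\max_{S\subseteq[d]}\big\{n|S|-w(S)\big\}+o(nd).$$

The term indexed by $S$ is the shortfall of information that would remain if all columns outside $S$ were revealed. The theorem shows that there is no other obstruction to leading order.

### 2.2 Phase transition for recovery

Disconnected parts of a pattern can permute their features independently, so recovery requires a connectivity assumption. For a constant $c_0>0$, let $\Gamma$ be the graph of pairs with $\sigma_e\le d^{1/2-c_0}$. The profile is *well-connected* if, for some such constant, any two vertices are joined in $\Gamma$ by at least $c_0d^{k-1}$ paths of some length $k\in[2,1/c_0]$.

**Theorem 2.** *(Phase transition)* Fix $\epsilon\in(0,1)$.

- *(Converse)* If $n\ge(1+\epsilon)n^*_\gamma$ for a fixed $\gamma>0$, then there is a constant $\delta>0$ such that every decoder satisfies $\mathbb P[\operatorname{loss}(\hat X,X)>\delta]\to1$.
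- *(Achievability)* If the profile is well-connected and $n\le(1-\epsilon)n^*_\gamma$ for some $\gamma=o(1)$, then there is a decoder with $\mathbb E[\operatorname{loss}(\hat X,X)]\to0$. There is also an estimate $\hat G$ with
$$\mathbb E\sum_e(\hat G_e-G_e)^2=o\Big(\mathbb E\sum_eG_e^2\Big),$$
where both sums include the missing entries.

In the following examples, the minimum in (1) is asymptotically attained by a linear-sized set, so the two bounds match.

**Example 1: Rectangular factorization.** Suppose that all of $A^{\mathsf T}B$ is observed exactly, where $A$ and $B$ have $d_1,d_2=\Theta(d)$ columns. If $S$ has $s_1$ and $s_2$ items on the two sides, then
$$w(S)=\tfrac12(s_1d_2+s_2d_1-s_1s_2)\log d .$$
Since $w(S)-n|S|$ is affine in each $s_i$, it suffices to check unions of sides. The smallest ratio comes from $S=[d]$, which gives the first row of Table 1.

**Example 2: Noisy completion.** Retain each entry of Example 1 independently with fixed probability $p>0$, and add noise of level $d^\alpha$ with $0\le\alpha<\frac12$. With high probability the pattern is well-connected, and every $w(S)$ is multiplied by $p(1-2\alpha)$ up to an additive $o(nd)$. This gives the second row.

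**Example 3: Unevenly observed users.** In an $m\times m$ matrix, let half of the rows be complete and let the others be sampled at rate $p$. Checking unions of the three blocks gives the third row. For $p<\frac13$, the minimizing set consists of the sparsely observed users, and the global count of bits overestimates the threshold.

**Remark 1.** Our guarantee is a vanishing fraction of errors, and we do not claim exact recovery. The decoder samples from the posterior and is not known to be efficient. The regime $n=\Theta(d)$, $\sigma_e^2=\Theta(d)$ of [7] is not covered.

## 3 Proofs

We prove both theorems here, using two lemmas whose proofs are in the supplementary material.

### 3.1 Proofs of the converse bounds

**Step 1: Genie argument.** Fix $S$ and reveal $X_{S^c}$. Only pairs meeting $S$ remain informative, and each satisfies
$$I(G_e;Y_e)\le\min\big\{H(G_e),\tfrac12\log(1+n/\sigma_e^2)\big\}\le w_e+O(\log\log d).$$
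Hence $H(X\mid Y)\ge n|S|-w(S)-o(nd)$, which is the lower bound in Theorem 1.

**Step 2: Counting typical outcomes.** With probability $1-o(1)$, all $|G_e|$ are at most $\rho=\sqrt n\log d$. The channel density $p_e$ satisfies
$$\int\max_{g\in\mathbb Z,\,|g|\le\rho}p_e(y\mid g)\,dy\le\min\{2\rho+1,\ 1+\rho/\sigma_e\}\le2^{w_e}\cdot O(\log^2d),$$
with a sum replacing the integral when $\sigma_e=0$. Any output of the decoder is within loss $\delta<\frac12$ of at most $2^nn!\,2^{h_2(\delta)nd}$ matrices, where $h_2$ is the binary entropy. Summing over $X_S$ and integrating over the observations gives
$$\mathbb P[\operatorname{loss}\le\delta]\le o(1)+2^{w(S)-n|S|+h_2(\delta)nd+o(nd)} .$$
Taking $S$ to attain $n^*_\gamma$ and $\delta$ small proves the converse in Theorem 2.

### 3.2 Rounding and two key lemmas

Fix a small constant $\eta>0$. We *retain* the pairs with $w_e\ge2\eta\log d$, and for these we set
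$$\Delta_e=d^\eta\max\{\sigma_e,1\},\qquad \bar G_e=\Delta_e\lfloor G_e/\Delta_e\rfloor,\qquad v_e=\log(\sqrt d/\Delta_e)\ge\eta\log d .$$
Put $v_e=0$ for the other pairs, and define $v(S)$ as in (1). Then $v(S)\ge w(S)-2\eta|S|d\log d$.

The law of $G_e$ is unimodal on its support, with atoms $O(n^{-1/2})$, and $\Delta_e\le\sqrt n$. So $G_e$ lies within $\Delta_ed^{-\eta/2}$ of a multiple of $\Delta_e$ with probability $O(d^{-\eta/2})$. The noise exceeds this distance with probability $\mathrm{neg}$. Consequently,
$$\mathbb P\big[\Delta_e\lfloor Y_e/\Delta_e\rfloor\ne\bar G_e\big]=\mathrm{neg},\qquad H(\bar G\mid Y)=\mathrm{neg}\cdot d^2.\tag{2}$$

The first lemma says that a random signed sum of rows can have low entropy only for a linear reason.

**Lemma 1.** *(Inverse theorem)* There are $\delta_0=o(1)$ and $\delta_1=\mathrm{neg}$ with the following property. Let $Z$ be any random sign matrix with $n$ rows and at most $d$ columns, and let $b\in\{\pm1\}^n$ be uniform and independent of $Z$. Then some set $\mathcal F'$ satisfies
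$$\mathbb P[Z\in\mathcal F']\ge2^{-\delta_1nd},\qquad r(\mathcal F')\le(2+\delta_0)\frac{H(Z^{\mathsf T}b\mid b)}{\log d}+\delta_1d .$$

The second lemma decodes a new column when the earlier columns are known only modulo a subspace. For $c\notin J$, let $N$ be the set of $a\in J$ for which $\{a,c\}$ is retained. Write $v_c(A)=\sum_{a\in A}v_{ac}$.

**Lemma 2.** *(List decoding modulo a subspace)* For each $J$, $c\notin J$, sign matrix $Z$ with columns $J$, and ternary $V\subseteq\mathbb R^N$, one can define a basis $B$ for $V$ and lists $\mathcal L(y)\subseteq\{\pm1\}^n$, $y\in\mathbb R^N$, with
$$\log|\mathcal L(y)|\le\max\big\{C_\eta\dim V,\ n-v_c(N\setminus B)+8\eta d\log d\big\}+\mathrm{neg}\cdot d .$$
They depend on $Z$ only through the rows of $Z_N$ modulo $V$. Moreover, with probability at least $1-4^{-d}$, the matrix $Z=X_J$ is *good* in the following sense. For every $c$ and $V$, all but a $2^{-3d}$ fraction of the vectors $b$ satisfy
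$$b\in\mathcal L(y)\quad\text{for all }y\in Z_N^{\mathsf T}b+V+\prod_{a\in N}[-\Delta_{ac},\Delta_{ac}].$$

### 3.3 Proof of the upper bound in Theorem 1

We construct a short description of $X$ for a reader who knows $\bar G$.

**Step 1: Regular sets.** We may assume $\delta_1\ge1/d$. Call $\mathcal F$ *regular* if, for $Z$ uniform on $\mathcal F$ and every set $A$ of columns,
$$r(\mathcal F_A)\le(2+\delta_0)\frac{H(Z_A^{\mathsf T}b\mid b)}{\log d}+2\sqrt{\delta_1}\,d.\tag{3}$$
If this fails, Lemma 1 applied to $Z_A$ gives a subset of density at least $2^{-\delta_1nd}$ on which $r(\mathcal F_A)$ drops by at least $\sqrt{\delta_1}d$. Then $r(\mathcal F)$ drops by at least as much.

Remove such subsets until the remainder is regular or empty. At most $(nd+1)2^{\delta_1nd}$ subsets are removed. Give the remainder the codeword 0. For each removed subset, write 1 followed by its index, and recurse. This partitions any $\mathcal F$ into regular classes, where the class $\mathcal F'$ has a codeword of length at most
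$$1+2\sqrt{\delta_1}\,n\big(r(\mathcal F)-r(\mathcal F')\big).\tag{4}$$

**Step 2: Scanning the columns.** A *scan* starts with a set $J$ and the cell $\mathcal F_{\rm start}\ni X_J$ of a fixed partition. It adds further columns in increasing order, maintaining a set $\mathcal F$ that contains the true matrix. To add column $c$:

1. Replace $\mathcal F$ by the regular class containing $X_J$, and record its codeword.
2. Read $y=(\bar G_{ac})_{a\in N}$.
3. Replace $\mathcal F$ by the set of all $[Z\ b]$ with $Z\in\mathcal F$ that produce $y$, and add $c$ to $J$.

Given the history, $X_J$ is uniform on $\mathcal F$, and $x_c$ is uniform and independent of it. Let $\iota_c=-\log\mathbb P[y\mid\text{history}]$. The third operation multiplies $|\mathcal F|$ by $2^{n-\iota_c}$, so
$$0\le\log|\mathcal F_{\rm end}|\le\log|\mathcal F_{\rm start}|+\sum_c(n-\iota_c).\tag{5}$$
Adding a column raises $r(\mathcal F)$ by at most one. By (4), the codewords of an entire scan therefore have total length $\mathrm{neg}\cdot d^2$. Together with $\bar G$ and $\mathcal F_{\rm start}$, they determine every set in the scan.

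**Step 3: A dichotomy for each column.** Consider a step at which the regular set $\mathcal F$ contains a good matrix. Apply Lemma 2 with $V=V(\mathcal F_N)$, and put $r_c=\dim V$. All members of $\mathcal F$ give the same lists, so Fano's inequality yields
$$I(x_c;y)\ge n-\max_y\log|\mathcal L(y)|-2 .$$
Rounding the coordinates in $B$ loses at most $\sum_{a\in B}\log(2\Delta_{ac})$ bits. Hence (3) with $A=B$ gives
$$H(y\mid x_c)\ge v_c(B)-o(r_c\log d)-\mathrm{neg}\cdot d .$$

Call $c$ *decodable* if $v_c(N\setminus B)\ge n+8\eta d\log d$. Adding the last two bounds and using $v_c(B)\ge\eta r_c\log d$, we obtain
$$H(y)\ge\begin{cases}n+\frac\eta2r_c\log d-\mathrm{neg}\cdot d&\text{if $c$ is decodable,}\\ v_c(N)-9\eta d\log d&\text{otherwise.}\end{cases}\tag{6}$$
In the first case, $x_c$ can be specified by its position in a list using $C_\eta r_c+\mathrm{neg}\cdot d$ bits, except with probability $2^{-3d}$.

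In the second case, call the step *short* if $\iota_c<v_c(N)-\sqrt\eta\,n$. By Hoeffding's inequality, $y$ lies in a fixed set of size $2^{v_c(N)+o(n)}$ with probability $1-\mathrm{neg}$. It always lies in a set of size $(2n+1)^d$. If the step is short with conditional probability $p$, it follows that $H(y)\le v_c(N)-p\sqrt\eta\,n+o(n)$. Comparing with (6) gives $p=O(\sqrt\eta)$.

**Step 4: Enlarging the known set.** For each $U\subseteq[d]$, scan $S=U^c$ starting from the singleton $\{X_U\}$. Let $D(U)$ be the set of decodable columns, and put $\theta=C/\log(1/\eta)$ for a large constant $C$.

A scan has more than $\theta d$ short steps with probability at most $2^d\,O(\sqrt\eta)^{\theta d}\le4^{-d}$. So, with probability $1-\mathrm{neg}$, every $X_J$ is good, no list fails, and none of the $2^d$ scans has more than $\theta d$ short steps. Since $\sum_{c\in S}v_c(N)=v(S)$, (5) then gives, simultaneously for all $U$,
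$$0\le\log|\mathcal F_{\rm end}|\le n|S|-v(S)+|D(U)|\,d\log d+O(\theta)nd.\tag{7}$$

Start with $U=\emptyset$. While $|D(U)|\ge\theta d$, record the scan and the list positions of the columns in $D(U)$, and add these columns to $U$. This ends after at most $1/\theta$ rounds and uses $O_\eta(d^2)$ bits. Finally, record the last scan and the position of $X$ in its final set. By (7),
$$H(X\mid\bar G)\le\max_S\{n|S|-w(S)\}+O(\theta)nd .$$
Combining this with (2) and letting $\eta\to0$ completes the proof. ∎

### 3.4 Proof of achievability in Theorem 2

Let $S_0$ minimize $w(S)-(1+\epsilon)n|S|$. The hypothesis gives $|S_0|=o(d)$. After deleting $S_0$, each remaining set $S$ has weight $w(S\cup S_0)-w(S_0)\ge(1+\epsilon)n|S|$, and the profile is still well-connected. We may guess the deleted columns arbitrarily and estimate their inner products by zero. We therefore assume that $w(S)\ge(1+\epsilon)n|S|$ for every $S$.

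**Step 1: Shortening the description.** We prove the following claim by induction on $k\ge0$.

*Fix $k$ and $\epsilon'>0$, and let $\eta$ be sufficiently small. Suppose that $I\subseteq[d]$ satisfies $v(S)\ge(1+\epsilon')n|S|$ for all $S\subseteq I$, counting only pairs inside $I$. Then, given the rounded entries inside $I$, the matrix $X_I$ can be described with $O(d^2/\log^kd)$ bits with probability $1-\mathrm{neg}$.*

For $k=0$, use Step 4 above within $I$. If $|S|\ge\sqrt\theta d$, then (7) forces $|D(U)|\ge\theta d$. If $|S|<\sqrt\theta d$, then $B\subseteq S$ at every step, so
$$v_c(N\setminus B)\ge(1+\epsilon')n-|S|\log d$$
and all remaining columns are decodable. Thus $O(d^2)$ bits suffice.

Now assume the claim with length $\lambda=O(d^2/\log^kd)$. Let $\varrho>0$ be a small constant, and fix $T\subseteq I$ with $|T|\le\varrho d$. Each item has $\Omega(d)$ retained neighbors in $I\setminus T$. Random sampling gives a set $T'\subseteq I\setminus T$ of size at most $\varrho d$ in which each item has $\Omega(d)$ retained neighbors.

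Put $J=I\setminus(T\cup T')$. This set satisfies the hypothesis with $\epsilon'/2$, and each item has weight at least $(1+\epsilon'/2)n$ into it. Scan $T'$, starting from the matrices on $J$ that have the observed rounded entries and a $\lambda$-bit description. For small $\eta$, both cases of (6) give
$$H(y)\ge n+\tfrac\eta2r_c\log d-\mathrm{neg}\cdot d .$$
Each $\iota_c$ has conditional mean $H(y)$ and conditional second moment $O(n^2)$. By Chebyshev's inequality, the resulting martingale deviates by at most $nd^{3/4}$ with probability $1-O(d^{-1/2})$. Hence (5) implies
$$\sum_{c\in T'}r_c=O(\lambda/\log d)+\mathrm{neg}\cdot d^2 .$$

Let $\mathcal F^*=(\mathcal F_{\rm end})_J$, and let $B^*$ be a basis for $V(\mathcal F^*)$. The projections onto $J$ only shrink during the scan, so $r_c$ is at least the number of retained neighbors of $c$ in $B^*$. Summing over $T'$ gives
$$r(\mathcal F^*)=O\big(\lambda/(d\log d)\big)+\mathrm{neg}\cdot d=o(d).$$
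The columns in $T$ are independent of this scan. Lemma 2, with $V=V(\mathcal F^*_N)$, describes each of them with $O(r(\mathcal F^*))+\mathrm{neg}\cdot d$ bits. Covering $I$ by $O(1)$ sets $T$ proves the claim for $k+1$.

**Step 2: Decoupling two posterior samples.** The decoder outputs a sample $X'$ from the posterior, so $(X',Y)$ has the same law as $(X,Y)$. Put $\kappa=d/\log^{20}d$ and $A_c=(x_c,x'_c)$. By (2), each rounded entry of $X'$ agrees with that of $X$ with probability $1-\mathrm{neg}$. Step 1 therefore gives, for a small constant $\varrho$,
$$H(X'_J\mid X_J)\le\kappa d\qquad\text{whenever }|J|\ge(1-2\varrho)d.\tag{8}$$

We now use a pinning argument as in [12]. Let $h_t$ be the average of $H(A_c\mid A_J)$ over all $J$ of size $t$ and all $c\notin J$. This sequence is nonincreasing, and its first $t$ terms sum to the average of $H(A_J)$. For $(1-2\varrho)d\le t\le(1-\varrho)d$, (8) gives $h_t\le n+O(\kappa)$. It also gives $H(X_{J^c}\mid A_J)\ge n(d-t)-\kappa d$, so
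$$\frac1{d-t}\sum_{c\notin J}H(x_c\mid A_J)\ge n-O(\kappa).\tag{9}$$
Thus $h_t=n\pm O(\kappa)$ throughout this range, and some $t$ in it has $h_t-h_{t+1}=O(\kappa/d)$. This difference is the average of $I(A_a;A_c\mid A_J)$ over $J$ and distinct $a,c\notin J$. Fix this $t$, choose $J$ uniformly at random, and put $T=J^c$.

**Step 3: Comparing first-order statistics.** Marton's inequality [13] states that a law on $\{\pm1\}^n$ with entropy $n-D$ can be coupled to the uniform law at expected Hamming distance $O(\sqrt{nD})$. Given $A_J$, couple each $x_c$, $c\in T$, to a uniform vector $u_c$ in this way. By (9), the average distance is $O(\sqrt{n\kappa})$. Define
$$R_c=\mathbb E[x_cu_c^{\mathsf T}\mid A_J],\qquad Q_c=\mathbb E[x'_cu_c^{\mathsf T}\mid A_J].$$
By Bessel's inequality, both have squared Frobenius norm at most $n$. Hence $\|R_c-\mathrm{Id}\|_F^2\le2(n-\operatorname{tr}R_c)$, which is $O(\sqrt{n\kappa})$ on average.

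For distinct $a,c\in T$, draw $(A_a,u_a)$ and $(A_c,u_c)$ *independently* given $A_J$. Put $g=\langle x_a,x_c\rangle$, $g'=\langle x'_a,x'_c\rangle$ and $g_0=\langle u_a,u_c\rangle$. Then
$$\mathbb E[(g-g')g_0\mid A_J]=\langle R_a,R_c\rangle-\langle Q_a,Q_c\rangle.\tag{10}$$
Averaged over $J$, $A_J$ and the pair, the following bounds hold.

- We have $\mathbb Eg_0^4\le3n^2$.
- We have $\mathbb E(g-g')^2=O(n\log d)$. Indeed, the conditional sum of $\mathbb Eg^2$ over pairs is at most $\|\mathbb E[X_TX_T^{\mathsf T}\mid A_J]\|_F^2$, whose mean is at most $dn^2+d^2n$. The same holds for $g'$.
- The event that $\{a,c\}\in\Gamma$ and $|g-g'|>d^{(1-c_0)/2}$ has probability $O(\sqrt{\kappa/d})$. Under the true joint law it has probability $\mathrm{neg}$, because both inner products are close to $Y_{ac}$. Step 2 and Pinsker's inequality transfer this to the independent draws.

Let $\zeta=(\log d)^{-2}$. By Hölder's inequality, the expected sum of (10) over the edges of $\Gamma$ inside $T$ is
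$$O\big(nd^2\sqrt{\log d}\,(\kappa/d)^{1/8}\big)=O(\zeta nd^2).$$
Also, $n-\langle R_a,R_c\rangle\le\sqrt n\,(\|R_a-\mathrm{Id}\|_F+\|R_c-\mathrm{Id}\|_F)$, which is $O(\zeta n)$ on average. Expanding $2(n-\langle Q_a,Q_c\rangle)$ now gives
$$\mathbb E\sum_{\{a,c\}\in\Gamma,\ a,c\in T}\Big[\|Q_a-Q_c\|_F^2+(n-\|Q_a\|_F^2)+(n-\|Q_c\|_F^2)\Big]=O(\zeta nd^2).\tag{11}$$

**Step 4: Extracting a signed permutation.** By the bounded differences inequality, with probability $1-e^{-\Omega(d)}$ each pair keeps $\Omega(d^{k-1})$ of its connecting paths with interior in $T$. In particular, all degrees into $T$ are $\Omega(d)$. Each edge lies on $O(d^{k-1})$ paths of length $k$. Applying the triangle inequality along paths, (11) shows that $\|Q_a-Q_c\|_F^2$ and $n-\|Q_c\|_F^2$ are $O(\zeta n)$ on average over all $a,c\in T$.

The Friedgut–Kalai–Naor theorem [14] implies that, for every $f\in\mathbb R^n$ and uniform $u$,
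$$\min_{i,\pm}\|f\pm e_i\|^2\le C\,\mathbb E\big(|\langle f,u\rangle|-1\big)^2 .$$
If $f$ is the $j$-th row of $Q_a$, the expectation is at most $\mathbb E(x'_{a,j}-\langle f,u_a\rangle)^2=1-\|f\|^2$. Choosing $a\in T$ at random thus gives a matrix $P$, whose rows are signed unit vectors, with $\mathbb E\|Q_a-P\|_F^2=O(\zeta n)$. On average over $c$,
$$\mathbb E\|x'_c-Pu_c\|^2=\mathbb E\big[n-\|Q_c\|_F^2+\|Q_c-P\|_F^2\big]=O(\zeta n).$$

With probability $1-e^{-\Omega(d)}$, the rows of $X'_T$ are at distance at least $0.4|T|$ from each other and from each other's negations. Rows on which $X'_T$ and $(Pu_c)_{c\in T}$ disagree at most $0.1|T|$ times must then use distinct coordinates in $P$. Changing the other rows of $P$ gives a signed permutation $\Pi$, at a constant-factor cost in the number of disagreements. Replacing $u_c$ by $x_c$, we get $\mathbb E\,d_{\rm H}(X'_T,\Pi X_T)=O(\zeta nd)$.

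The set $T$ is independent of $(X,X')$. By Hoeffding's inequality, with probability $1-\mathrm{neg}$ all $2n^2$ signed pairs of rows have disagreement fractions on $T$ and on $[d]$ within $d^{-1/3}$ of each other. Hence $\mathbb E[\operatorname{loss}(X',X)]=O(\zeta)$.

Finally, both matrices have operator norm $O(\sqrt n)$ with probability $1-e^{-\Omega(n)}$. Therefore
$$\mathbb E\|X'^{\mathsf T}X'-X^{\mathsf T}X\|_F^2=O(\zeta n^2d)=o(nd^2),$$
which proves the completion guarantee. ∎

## 4 Conclusion

We have characterized the posterior entropy of binary factors under an arbitrary pattern of missing and noisy inner products. For well-connected patterns, this yields an exact threshold for recovery, at a rank exceeding the dimension by a logarithmic factor.

Open directions include exact recovery, sparse patterns, other discrete priors, and efficient decoding. Our converse concerns the factors, and it would also be of interest to show that missing entries cannot be predicted above the threshold.

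---

# Supplementary Material

## A Auxiliary results

We use the following known results, in which $C$ is an absolute constant.

**Fact 1.** *(Polynomial Freiman–Ruzsa [10])* If $A\subseteq\mathbb F_2^m$ is nonempty and $|A+A|\le K|A|$, then $A$ is covered by $2K^{12}$ cosets of a subspace of size at most $|A|$.

**Fact 2.** *(Weighted Balog–Szemerédi–Gowers [15])* Let $\nu$ be a finitely supported symmetric law on an abelian group, and suppose that $\|\nu*\nu\|_2\ge\|\nu\|_2/K$ with $K\ge2$. Then there is a set $A$ with $|A|\le K^C\|\nu\|_2^{-2}$ such that $A+A$ is covered by $K^C$ translates of $A$, and some translate of $A$ has mass at least $K^{-C}$.

**Fact 3.** *(Anti-concentration [16, 17])* A uniformly signed sum of at least $k$ nonzero reals has atoms at most $k^{-1/2}$. A sum of independent integer variables, $k$ of which have atoms at most $1-\beta$, has atoms at most $C/\sqrt{\beta k}$.

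**Lemma 3.** *(Active coordinates)* Let $u$ be a random word of length $r$ over an alphabet of size $M$, with atoms at most $2^{-h}$. Call coordinate $i$ *active* if no value has conditional probability above $1-\beta$ given $u_{<i}$. For integers $a,k\ge0$,
$$\mathbb P[\text{at most $a$ coordinates are active}]\le2^{-h}M^{a+k}\sum_{i\le k}\binom ri+\binom rk\beta^k .$$

*Proof.* Call an inactive coordinate a *surprise* if it does not take its most likely value. At least $k$ surprises occur with probability at most $\binom rk\beta^k$. Any other word in the event is determined by the positions of its surprises and by its values at the active and surprising coordinates. ∎

## B Proof of Lemma 1

Set
$$\tau=2^{-(\log\log d)^2},\qquad t=\lceil1/\tau\rceil,\qquad s=\lceil(\log\log d)^3\rceil,\qquad q=2^{\lceil\sqrt{\log d}\rceil}.$$
Given a law on sign vectors, let $\Lambda$ be the lattice generated by differences of points in its support. We call the law *spread* if, for every subgroup with $2\Lambda\subseteq\Lambda'\subseteq\Lambda$, each coset of $\Lambda'$ has mass at most $[\Lambda:\Lambda']^{-\tau}$.

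### B.1 Spread laws

The first lemma is a lattice version of the density-restoring partition of [18].

**Lemma 4.** The support of any law $\mu$ on $\{\pm1\}^j$, $j\le d$, has a partition into pieces whose conditional laws are spread. The label of the piece has entropy $\mathrm{neg}\cdot d$.

*Proof.* Let $\psi(P)$ be the greatest length of a sequence in $P-P$ in which no term lies in the lattice generated by its predecessors. Such a sequence has distinct subset sums. Thus $2^\psi\le(4\psi+1)^d$, and $\psi\le\psi_0=O(d\log d)$.

Suppose that $P'\subseteq P$ lies in a coset of a subgroup $\Lambda'$ as above, of index $2^k$ in the lattice $\Lambda$ of $P$. We can extend a sequence for $P'$ by $k$ differences that are independent in $\Lambda/\Lambda'$. Hence $\psi(P)\ge\psi(P')+k$.

Repeatedly remove a subset $P$ of the remaining support that maximizes $\mu(P)2^{-\tau\psi(P)}$. By the preceding inequality, its conditional law is spread. It also holds at least a $2^{-\tau\psi_0}$ fraction of the remaining mass. The index of the piece therefore has mean at most $2^{\tau\psi_0}$, and entropy at most $\tau\psi_0+2$. ∎

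The next lemma uses the flattening method of [19].

**Lemma 5.** There is an integer $L_0\le\tau^{-O(1)}$ with the following property. If a law $\nu$ on $\mathbb F_2^m$ gives mass at most $2^{-\tau k}$ to every affine subspace of codimension $k$, then the atoms of $\nu^{*L_0}$ are at most $2^{L_0-(1-\tau)m}$.

*Proof.* Write $H_2(\nu)=-\log\|\nu\|_2^2$. Say that a law has property $(\vartheta,a)$ if each of its images under a linear surjection onto $\mathbb F_2^k$ has $H_2\ge\vartheta k-a$. Initially, $\nu$ has property $(\tau,0)$.

Consider such an image with $H_2=h$, whose self-convolution has $H_2=h+g$. Facts 1 and 2 give an affine subspace of dimension at most $h+C(g+1)$ and mass at least $2^{-C(g+1)}$. Taking the quotient by its direction gives
$$2C(g+1)\ge\vartheta\big(k-h-C(g+1)\big)-a,\qquad\text{so}\qquad g\ge\frac{\vartheta(k-h)-a}{3C}-1 .$$
Since $h\ge\vartheta k-a$, self-convolution turns property $(\vartheta,a)$ into $\big(\vartheta+\frac{\vartheta(1-\vartheta)}{3C},\,2a+1\big)$. After $i=O(\log\frac1\tau)$ doublings we have property $(1-\tau,2^i)$. Take $L_0=2^{i+1}$ and use $\|\nu*\nu\|_\infty\le\|\nu\|_2^2$. ∎

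### B.2 A sharp bound for sums

Reduction modulo two was used to study integer sumsets in [20], and binary expansions of dilates were used in [21]. We combine these devices to obtain the exponent $\frac12$ per dimension.

**Lemma 6.** Let $\xi_1,\dots,\xi_t$ be independent with spread laws, whose lattices together span a space $V$ of dimension $r$. If $\phi$ is the characteristic function of their sum, then
$$\int|\phi|^q\le q^{-(1/2-o(1))(r-\sqrt d)},$$
where the integral is over the torus with its uniform probability measure.

*Proof.* We may assume $r\ge\sqrt d$. Let $\chi=\sum_a(\xi_a-\xi_a')$, where primes denote independent copies, and let $\chi_\ell$ be a sum of $\ell$ independent copies of $\chi$. Projecting onto a basis for $V$, we regard these as vectors in $\mathbb Z^r$.

**Step 1: A sum with binary weights.** Let $u=\sum_{k=0}^{s-1}2^k\chi^{(k)}_{L_0}$, with independent terms. Write $u=\sum_au_a$, where $u_a$ collects the copies of $\xi_a-\xi'_a$.

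Let $V_{<a}$ be the span of the first $a-1$ lattices, and let $\bar\Lambda_a$ be the image of the $a$-th lattice modulo $V_{<a}$. This is a free abelian group of some rank $r_a$, and $\sum_ar_a=r$. The image of $\xi_a-\xi'_a$ in $\bar\Lambda_a/2\bar\Lambda_a$ satisfies the hypothesis of Lemma 5, since taking preimages preserves the index of a subgroup.

A prescribed value of $u_a$ in $\bar\Lambda_a$ fixes its $k=0$ term modulo $2\bar\Lambda_a$. Given that term, it fixes the next one modulo $2\bar\Lambda_a$, and so on. Thus it has probability at most $2^{s(L_0-(1-\tau)r_a)}$. Exposing $u_t,\dots,u_1$ in turn shows that the atoms of $u$ are at most $2^{-(1-o(1))sr}$.

The coordinates of $u$ lie in an alphabet of size $M=4tL_02^s+1=2^{(1+o(1))s}$. So its atoms are at most $M^{-(1-\varepsilon)r}$ for some $\varepsilon=o(1)$, which we take to be at least $s^{-1/2}$.

**Step 2: Summing copies of $u$.** Apply Lemma 3 with $\beta=1/M$, $k=\lceil\varepsilon r\rceil$ and $a=r-3k$. Except with probability $2^{-r}$, only $O(\varepsilon r)$ coordinates of $u$ are inactive.

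Take $m=q^{1-o(1)}$ independent copies of $u$. More than $\varepsilon m$ of them are exceptional with probability at most $2^{m-\varepsilon rm}\le q^{-r}$. Otherwise, all but $O(\varepsilon r)$ coordinates are active in at least $m/2$ copies.

Expose the coordinates in order, in all copies simultaneously. Whether a coordinate is active is known before it is exposed. When it is active in $m/2$ copies, Fact 3 bounds the conditional probability of a prescribed sum by $O(\sqrt{M/m})$. Since $M=q^{o(1)}$, the sum of the copies has atoms at most
$$q^{-(1/2-o(1))r}.\tag{12}$$

**Step 3: Removing the weights.** The function $p(\ell)=\mathbb P[\chi_\ell=0]=\int|\phi|^{2\ell}$ is nonincreasing. It is the largest atom of $\chi_\ell$, so it is at least $(4t\ell+1)^{-r}$. Hence some power of two $\ell\in[q2^{-\sqrt{\log q}},q/8]$ has $p(4\ell)\ge K^{-2}p(2\ell)$, with $\log K=O(r\sqrt{\log q})$.

Apply Fact 2 to the law of $\chi_\ell$, whose squared $\ell_2$ norm is $p(2\ell)$. The resulting set satisfies $A+2\cdot A\subseteq A+A+A$. By induction, $\sum_{k<s}2^k\cdot A$ is covered by $K^{2Cs}$ translates of $A$. The variable $\sum_{k<s}2^k\chi_\ell^{(k)}$ lies in a translate of this sumset with probability at least $K^{-Cs}$, so it has an atom of size at least $K^{-O(s)}p(2\ell)$.

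This variable is also a sum of $\lfloor\ell/L_0\rfloor$ copies of $u$ and an independent term, so (12) applies. Since $s\sqrt{\log q}=o(\log q)$, we obtain $\int|\phi|^q\le p(2\ell)\le q^{-(1/2-o(1))r}$. ∎

### B.3 Completing the proof

Let $h=H(Z^{\mathsf T}b\mid b)$. Randomly permute and negate the rows of $Z$ using a seed $\omega$, obtaining an exchangeable sequence $\xi_1,\dots,\xi_n$. Put $L=qt$ and $R=\lfloor\tau n/L\rfloor=d^{1-o(1)}$. Split the first $RL$ terms into blocks of length $L$. Let $U$ be the matrix whose rows are the $R$ block sums, and let $\Sigma$ be the sum of the remaining terms.

**Step 1: The block sums have low entropy.** For a fresh uniform $b'\in\{\pm1\}^R$, the vector $U^{\mathsf T}b'+\Sigma$ is a uniformly signed sum of the rows of $Z$. Writing $U_a$ for the columns of $U$ and $\mathcal C_a=(\omega,\Sigma,U_{<a})$, we have
$$h\ge\sum_aH(\langle U_a,b'\rangle\mid b',\mathcal C_a).$$

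Put $\rho=\tau R$. Given $\mathcal C_a$, call a value of $U_a$ *heavy* if its Hamming ball of radius $\rho$ has mass above $\rho^{-1/2}$, and *light* otherwise. Let $p_a$ be the probability that $U_a$ is light.

By Fact 3, a conditionally independent copy has the same inner product with $b'$ as a given light value with probability at most $2\rho^{-1/2}$. Jensen's inequality gives
$$h\ge\big(\tfrac12-o(1)\big)\log d\,\sum_ap_a .$$

A packing argument covers the heavy values by $\sqrt\rho$ balls of radius $2\rho$, so there are $2^{\mathrm{neg}\cdot R}$ of them. All entries of $U_a$ are at most $L$ in magnitude, and with probability $1-\mathrm{neg}$ they are at most $\sqrt L\log d$. Hence
$$H(U_a\mid\mathcal C_a)\le p_aR\big(\tfrac12+o(1)\big)\log q+\mathrm{neg}\cdot R .$$
Since $H(\omega,\Sigma)=O(n\log n)$, it follows that
$$\frac{H(U)}R\le(1+o(1))\frac{\log q}{\log d}\,h+\mathrm{neg}\cdot d.\tag{13}$$

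**Step 2: Finding a subspace.** For a block, let $\mathcal P$ denote all preceding terms and $\mu$ the conditional law of one further term. Let $\mathcal D$ be the expected relative entropy of the block's conditional law with respect to $\mu^{\otimes L}$.

The sequence $\ell_i=H(\xi_{i+1}\mid\xi_{\le i})$ is nonincreasing, and the block following term $i$ has $\mathcal D\le L(\ell_i-\ell_{i+L})$. These bounds sum to at most $Ld$. So some block, with sum $u$, satisfies
$$H(u\mid\mathcal P)+\mathcal D\le\frac{H(U)+Ld}R.\tag{14}$$

Partition $\mu$ by Lemma 4, and split this block into $q$ groups of $t$ terms. The labels of each group determine a subspace, spanned by the lattices of the corresponding pieces. Let $\bar r$ be the average dimension of these subspaces, and let $V$ be the first one. Exchangeability gives $\mathbb E\bar r=\mathbb E\dim V$.

Under $\mu^{\otimes L}$, the terms are independent and spread given their labels. By Fourier inversion, Hölder's inequality and Lemma 6, the conditional atoms of $u$ are then at most $q^{-(1/2-o(1))(\bar r-\sqrt d)}$. Entropy equals cross-entropy minus relative entropy, and data processing bounds the latter by $\mathcal D$. Under the true law, therefore,
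$$H(u\mid\mathcal P)+\mathcal D\ge\big(\tfrac12-o(1)\big)(\mathbb E\dim V-\sqrt d)\log q .$$
Together with (13) and (14), this gives
$$\mathbb E\dim V\le(2+o(1))\frac h{\log d}+\mathrm{neg}\cdot d.\tag{15}$$

**Step 3: Describing all rows modulo $V$.** Let $z_1,\dots,z_t$ be the first group, and let $\mathcal C$ consist of $\mathcal P$ and their labels. Let $V_{<a}$ be the span of their first $a-1$ lattices. Given $\mathcal C$, the sum $z_1+\dots+z_a$ determines $z_a$ modulo $V_{<a}$. Applying the chain rule and then conditioning on $z_a$, for $a=t,\dots,1$, gives
$$d\log(2t+1)\ge H(z_1+\dots+z_t\mid\mathcal C)\ge\sum_aH(z_a\bmod V_{<a}\mid\mathcal C,z_{>a}).$$
One summand is therefore $\mathrm{neg}\cdot d$. Exchange that $z_a$ with any term $\xi_i$ after the group. Its label has entropy $\mathrm{neg}\cdot d$, and $V_{<a}\subseteq V$, so
$$H(\xi_i\bmod V\mid\mathcal P,z_1,\dots,z_t)=\mathrm{neg}\cdot d .$$

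Thus $\mathcal S=(\omega,\mathcal P,z_1,\dots,z_t,(\xi_i\bmod V)_i)$ has entropy $\mathrm{neg}\cdot nd$. By Markov's inequality, $\dim V\le(1+1/\log d)\,\mathbb E\dim V$ with probability at least $1/(1+\log d)$. A second application shows that some value of $\mathcal S$ with this property has probability at least $2^{-2(1+\log d)H(\mathcal S)}$.

Let $\mathcal F'$ be the set of matrices consistent with this value. Then $V(\mathcal F')\subseteq V$, and (15) proves Lemma 1. ∎

## C Proof of Lemma 2

We first adapt the argument of Rao and Yehudayoff [11] to allow offsets and intervals.

**Lemma 7.** Let $K\subseteq\{\pm1\}^n$ have size at least $2^x$, where $x\ge n^{1-\eta}$. Fix $f\in\mathbb R^n$ and $T\ge1$. For all but a $2^{-c_\eta x}$ fraction of $z\in\{\pm1\}^n$, independent uniform $b,b'\in K$ satisfy
$$\mathbb P\big[|\langle z+f,b-b'\rangle|\le T\big]\le Tn^{-1/2+2\eta}.$$

*Proof.* Let $F(\theta)=\mathbb E_be^{\mathrm i\theta\langle z+f,b\rangle}$, where $|\theta|\le\frac14$. For complex numbers $A_\pm$ at angle $\psi$ and probabilities $p_\pm$ summing to one,
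$$|p_+A_++p_-A_-|^2\le(1-p_+p_-\sin^2\psi)\,(p_+|A_+|^2+p_-|A_-|^2).$$
This follows from $|A_+-A_-|\ge|\sin\psi|\max|A_\pm|$. Applying it successively to $b_1,\dots,b_n$ gives
$$|F(\theta)|^2\le\mathbb E_b\prod_i(1-p_{i,+}p_{i,-}\sin^2\psi_i).$$
Here $p_{i,\pm}=\mathbb P[b_i=\pm1\mid b_{<i}]$, and $\psi_i$ equals $2\theta z_i$ plus a function of $(b_{<i},z_{>i})$. We use the convention $\arg0=0$.

Apply Lemma 3 with $\beta=n^{-2\eta}$, $a=\lfloor x/4\rfloor$ and $k=\lfloor x/(4\log(2n+2))\rfloor$. Except with probability $2^{-\Omega(\eta x)}$, the vector $b$ has at least $x/4$ active coordinates.

Fix such a $b$, and expose a uniform $z$ in reverse order. At each coordinate, at least one choice of $z_i$ gives $\sin^2\psi_i\ge\theta^2$. So at least $x/16$ active coordinates have this property, except with probability $2^{-\Omega(x)}$. Hence
$$|F(\theta)|^2\le e^{-\beta\theta^2x/32}+\mathrm{err}(z,\theta),\qquad\mathbb E_z\,\mathrm{err}(z,\theta)\le2^{-\Omega(\eta x)} .$$

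Integrate against the triangular density on $[-\frac1{4T},\frac1{4T}]$. Its Fourier transform is nonnegative, and is at least $\frac12$ on $[-T,T]$. The desired probability is thus at most $O(T/\sqrt{\beta x})$ plus twice the integrated error. By Markov's inequality, that error is at most $1/n$ outside a $2^{-c_\eta x}$ fraction of the vectors $z$. ∎

Now fix $J$, $c$ and $V$. Put $r=\dim V$, $m=|N|-r$, $D=\operatorname{diag}(\Delta_{ac})_{a\in N}$ and $x=C_\eta(r+n^{1-\eta})$.

**Step 1: Triangular measurements.** Let $E_m=(D^{-1}V)^\perp$. For $i=m,\dots,1$, choose a coordinate $a_i$ whose unit vector has the largest projection onto $E_i$. Let $f_i$ be this projection normalized, and put $E_{i-1}=E_i\cap f_i^\perp$.

The $f_i$ are orthonormal, $f_i(a_i)^2\ge i/d$, and $f_i(a_k)=0$ for $k>i$. In particular, $B=N\setminus\{a_1,\dots,a_m\}$ is a basis for $V$. Define
$$M_i(b)=\langle f_i,D^{-1}Z_N^{\mathsf T}b\rangle=\frac{f_i(a_i)}{\Delta_{a_ic}}\langle Z_{a_i}+g_i,b\rangle,$$
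where $g_i$ depends only on the columns in $B\cup\{a_1,\dots,a_{i-1}\}$. These measurements depend on $Z_N$ only modulo $V$.

Partition $\mathbb R$ into intervals of length $d^\eta$, shifted by a multiple of $2d^{\eta/2}$ in $[0,d^\eta)$. For each shift, let $K_i(b)$ be the set of $b'$ whose first $i$ measurements fall in the same intervals as those of $b$. We call $K_m(b)$ the *cell* of $b$.

**Step 2: Most cells are small.** Let $Z$ and $b$ be independent and uniform. Condition on $b$ and $Z_B$, and expose $Z_{a_1},Z_{a_2},\dots$ in order. Call step $i$ *faulty* if $|K_{i-1}|\ge2^x$ and $Z_{a_i}$ is exceptional in Lemma 7 for $K_{i-1}$, the offset $g_i$, and $T_i=d^\eta\Delta_{a_ic}/|f_i(a_i)|$.

More than $\eta d$ steps are faulty with probability at most $2^{d-c_\eta\eta xd}$. By Markov's inequality, except with probability $2^{5d-c_\eta\eta xd}$ over $Z$, this happens for at most a $2^{-4d}$ fraction of the vectors $b$. There are at most $3^{rd}$ ternary subspaces of dimension $r$. For $C_\eta$ large, the bound therefore holds for all $c$, $V$ and shifts with probability at least $1-4^{-d}$.

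Fix such a $Z$. Given $K_{i-1}$, the vector $b$ is uniform on it. At a non-faulty step with $|K_{i-1}|\ge2^x$, Markov's inequality gives
$$|K_i|\le T_in^{-1/2+3\eta}|K_{i-1}|$$
except with conditional probability $n^{-\eta}$. More than $\eta d$ such exceptions occur with probability at most $2^dn^{-\eta^2d}\le2^{-4d}$.

For $i\ge\eta d$, the displayed factor is at most $2^{-v_{a_ic}}d^{5\eta}$. Discarding at most $3\eta d$ steps, we conclude that all but a $2^{-3d}$ fraction of the vectors $b$ satisfy, for every shift,
$$\log|K_m(b)|\le\max\big\{x,\ n-v_c(N\setminus B)+8\eta d\log d\big\}.\tag{16}$$

**Step 3: Constructing the lists.** Given $y$, put $\hat M_i=\langle f_i,D^{-1}y\rangle$. By averaging, there is a shift for which only $O(d^{1-\eta/2})$ of these numbers lie within $d^{\eta/2}$ of an interval boundary. Use the first such shift.

If $y\in Z_N^{\mathsf T}b+V+\prod_a[-\Delta_{ac},\Delta_{ac}]$, then $\|\hat M-M(b)\|_2\le\sqrt d$. The interval indices of $M(b)$ and $\hat M$ therefore differ in $O(d^{1-\eta/2})$ positions, and by at most $\sqrt d+1$ in each. This leaves $2^{\mathrm{neg}\cdot d}$ candidate cells. Let $\mathcal L(y)$ be the union of those whose size obeys (16). These lists have all of the properties stated in Lemma 2. ∎
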